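# A Short Proof of Weismantel's Description of Knapsack Polytopes with Two Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a 0/1 knapsack of capacity $F$ whose items have exactly two different weights, where the weights and the capacity are integers with $1\le\mu<\lambda\le F$. Weismantel described the convex hull of its solutions by the bounds on the variables, one cardinality inequality and six families of inequalities built from planar Hilbert bases. We give a short, self-contained proof of this theorem. One convexity inequality shows that a nontrivial facet has at most three different coefficients, and two linear equations then determine them. The same inequality proves that the six families are valid under Weismantel's side conditions, in which we correct a few misprints.

**Keywords:** complete description, exchange argument, facets, Hilbert basis, knapsack polytope

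## 1 Introduction and Notation

Let $1\le\mu<\lambda\le F$ be integers. Let $N_1$ be a set of $n_1\ge1$ *light* items of weight $\mu$, and let $N_2$ be a set of $n_2\ge1$ *heavy* items of weight $\lambda$. Our subject is the polytope

$$P=P(\mu,\lambda,F)=\operatorname{conv}\Big\{x\in\{0,1\}^{N_1\cup N_2}\ \Big|\ \mu\sum_{i\in N_1}x_i+\lambda\sum_{i\in N_2}x_i\le F\Big\}.$$

Weismantel [7, Theorem 4.1] found a complete linear description of $P$. Dahl and Foldnes [2] later studied the case $\mu=1$. For any fixed number of weights, Köppe, Louveaux and Weismantel [5] gave a description in an extended space, and Hojny and Roy [4] showed that lifted cover inequalities can be separated in polynomial time. Other complete descriptions are surveyed in [3]. We know of no proof of the full two-weight theorem other than the original one.

That proof constructs a Hilbert basis by a recursion, analyzes the recursion by a three-part induction, and establishes six statements about partial sums of monotone sequences. It then follows the tight solutions of a facet through a case analysis.

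We need neither the recursion nor the statements about partial sums. Record a tight solution by its numbers of light and heavy items. Given three such points $u,v,w$, with $v$ in the middle, consider the reflected point $u+w-v$. If it is feasible, convexity makes the equation given by $w$ a consequence of those given by $u$ and $v$. This leaves at most three independent equations, and so a facet has at most three different coefficients. The same reflection proves validity. We obtain the whole description, with the explicit coefficients of [7]. The separate criteria in [7] for deciding which members of the description define facets are not needed and are not reproved.

Several ingredients are taken from earlier work. The inequalities are Weismantel's. So are the ideas of sorting the coefficients, of starting from a tight solution with the most heavy items, and of locating the first tight exchange in a Hilbert basis. The first paragraph of the proof of Lemma 2.1 adapts the argument of [7, Theorem 2.7]. Lemma 3.1 is the familiar superadditivity of separable convex functions, which was combined with Hilbert bases in [6]. Grouping items by their coefficients is also standard; see for example [1]. No result of these papers is assumed in our proofs.

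Section 2 describes the indecomposable exchanges. Section 3 lists the inequalities and proves their validity. Section 4 proves completeness, and Section 5 comments on bounded integer variables.

A *packing* is a 0/1 point of $P$, identified with a set of items. A *root* of an inequality is a packing that satisfies it with equality. The inequalities $x_i\ge0$ and $x_i\le1$ are *trivial*. Vectors in $\mathbb Z^2$ are compared componentwise, and $u<v$ means $u\le v$ and $u\ne v$. We write

$$D(u,v)=u_2v_1-u_1v_2,\qquad \xi^+=\max\{\xi,0\},$$

and $[E]$ is $1$ if the statement $E$ holds and $0$ otherwise. The *Hilbert basis* of a pointed rational cone is the set of its nonzero integer points that are not the sum of two such points. Every integer point of the cone is a sum of Hilbert basis elements.

**Example 1.1.** We raise the capacity in [7, Example 3.2] and consider the knapsack $5\sum_{i=1}^8x_i+7\sum_{i=9}^{14}x_i\le40$ with the inequality

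$$4(x_1+\dots+x_8)+6(x_9+x_{10}+x_{11})+5(x_{12}+x_{13}+x_{14})\le32 .$$

For packings with $5,4,3,2,1,0$ heavy items, the largest values of the left side are $32,31,30,32,30,32$. The roots take $(1,3,2)$, $(5,2,0)$ or $(8,0,0)$ items from the three groups. Each group is only partly used by some root, so an equation satisfied by all roots has constant coefficients on each group. The three count vectors then determine this equation up to a factor. Hence the inequality defines a facet.

## 2 Exchange Vectors and Atoms

Fix an integer $r$ with $0\le r<\mu$, to be thought of as unused capacity. A vector $z=(z_1,z_2)\in\mathbb Z^2$ stands for adding $z_1$ light items and removing $z_2$ heavy items. (In [7] it is written $(-z_1,z_2)$.) Its *height* is $z_2$ and its *residue* is

$$R(z)=\lambda z_2-\mu z_1 .$$

We call $z$ *feasible* if $z\ge0$ and $R(z)\ge-r$. An *atom* is a nonzero feasible vector that is not the sum of two nonzero feasible vectors.

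For $y\ge1$ put $n_r(y)=\lfloor(y\lambda+r)/\mu\rfloor$. The *exchange vector* $e(y)=(n_r(y),y)$ is the largest feasible vector of height $y$. It is also the only integer vector of height $y$ whose residue lies in $[-r,\mu-r)$. Let $m$ be the least $y\ge1$ with $R(e(y))\le0$, which exists because $R(e(\mu))=0$. Define $\mathcal H_r$ to be the Hilbert basis of the cone generated by $e(1),\dots,e(m)$. This is the set that is computed recursively in [7].

**Lemma 2.1.** We have $\mathcal H_r\subseteq\{e(1),\dots,e(m)\}$. The atoms are the vectors $(l,1)$ with $0\le l<n_r(1)$ and the elements of $\mathcal H_r$. In particular, the atoms form a chain, of which $\mathcal H_r$ is a final segment.

**Proof.** The inclusion is clear for $m=1$, so let $m\ge2$. Then the positive multiples of $e(1)$ are feasible, and hence $n_r(1)\le n_r(y)/y<\lambda/\mu\le n_r(m)/m$ for $1\le y<m$. Thus $e(1)$ and $e(m)$ generate the cone. Any other $z\in\mathcal H_r$ has the form $\alpha e(1)+\beta e(m)$ with $0\le\alpha,\beta<1$. So $1\le z_2\le m$ and $R(e(m))\le R(z)\le R(e(1))$, which gives $z=e(z_2)$.

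Now let $y\le m$. If $e(y)\notin\mathcal H_r$, then $e(y)$ is a sum of exchange vectors of smaller height. These have positive residues, so $e(y)$ is not an atom. Conversely, let $e(y)=u+v$ with $u,v$ nonzero and feasible. Then $e(y)\le e(u_2)+e(v_2)$, and the right side has height $y$ and positive residue. So equality holds, and $e(y)\notin\mathcal H_r$.

Finally, nonzero feasible vectors have positive height, so all feasible vectors of height one are atoms. Let $z$ be an atom of height at least two, and let $1\le y<z_2$. We have $z>e(y)$, since otherwise $z$ splits as $(z_1,y)+(0,z_2-y)$. As $z-e(y)$ is not feasible,

$$0\le R(z)+r<R(e(y))<\mu .$$

This holds for all $1\le y<z_2$, so $z_2\le m$ and $z=e(z_2)$. ∎

**Lemma 2.2.** Let $u<v$ be atoms.

(a) $D(u,v)>0$.

(b) If $w\ge v$ is feasible, then $u+w-v$ is feasible.

**Proof.** Since $v-u$ is not feasible, $R(u)>R(v)+r\ge\max\{R(v),0\}$. This gives (b). It also gives $\mu D(u,v)=v_2R(u)-u_2R(v)\ge u_2(R(u)-R(v))>0$. ∎

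## 3 The Inequalities for $P(\mu,\lambda,F)$

Call an integer $t$ a *level* if $1\le t\le n_2$ and $s=\lfloor(F-t\lambda)/\mu\rfloor$ satisfies $0\le s<n_1$. Given a level, we apply Section 2 with $r=F-t\lambda-s\mu$, and we put

$$Q=\{z\in\mathbb Z^2\mid 0\le z\le(n_1-s,\,t)\}.$$

Number the light items and the heavy items in any way. We consider inequalities $c^Tx\le\gamma$ that have coefficients $a_1\ge\dots\ge a_{n_1}$ on the light items, coefficients $b_1\ge\dots\ge b_{n_2}$ on the heavy items, and right side

$$\gamma=\sum_{p=1}^sa_p+\sum_{q=1}^tb_q. \tag{1}$$

The *loss function* of such an inequality is

$$L(z)=\sum_{q=t-z_2+1}^{t}b_q-\sum_{p=s+1}^{s+z_1}a_p\qquad(z\in Q).$$

A set of $s+z_1$ light and $t-z_2$ heavy items is a packing if and only if $z$ is feasible. The largest value of $c^Tx$ on such sets is $\gamma-L(z)$. Because the coefficients are sorted, $L(z)=L_1(z_1)+L_2(z_2)$ for two convex sequences $L_1,L_2$.

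**Lemma 3.1.** If $u\le v\le w$ lie in $Q$, then

$$L(v)+L(u+w-v)\le L(u)+L(w).$$

If equality holds and $u_i<v_i<w_i$, then $L_i$ is affine on $[u_i,w_i]$.

**Proof.** At $v_i$ and at $u_i+w_i-v_i$, the sequence $L_i$ lies on or below its chord over $[u_i,w_i]$. The two values of the chord add up to $L_i(u_i)+L_i(w_i)$. A convex sequence that meets its chord at an interior point coincides with it. ∎

For $u=0$ the lemma says that $L$ is *superadditive*: $L(z)+L(z')\le L(z+z')$ whenever $z,z',z+z'\in Q$.

The following table lists the six families. Each is taken for all levels and all numberings of the items, with right side (1). In type I, $g$ is any element of $\mathcal H_r\cap Q$. In types II–V, $g<h$ are consecutive elements of $\mathcal H_r$ that lie in $Q$, and $\Delta=D(g,h)$. The parameters $j$ and $l$ are integers.

| Type | In [7] | Range | $a_p$ | $b_q$ |
|---|---|---|---|---|
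| I | (3.1) | | $g_2$ | $g_1$ |
| II | (3.3) | $g_2\le j<h_2$ | $(h_2-j)g_2$ | $(h_2-j)g_1+\Delta[q\le t-j]$ |
| III | (3.4) | $g_1\le j<h_1$ | $(h_1-j)g_2-\Delta[p>s+j]$ | $(h_1-j)g_1$ |
| IV | (3.5) | $1\le j<g_2$ | $j(h_2-g_2)$ | $j(h_1-g_1)-\Delta[q>t-j]$ |
| V | (3.6) | $1\le j<g_1$ | $j(h_2-g_2)+\Delta[p\le s+j]$ | $j(h_1-g_1)$ |
| VI | (3.12) | $1\le l<n_r(1)$, $s+l\le n_1$ | $[p\le s+l]$ | $l$ |

In the notation of [7], $g$ and $h$ correspond to $h_i$ and $h_{i+1}$. The set $I_1$ consists of the first $s$ light items and $J_1$ of the next $j$. The set $I_2$ consists of the first $t$ heavy items and $J_2$ of the last $j$ of these.

Since $\Delta>0$, the coefficients in each row are sorted. The loss functions are

$$\begin{aligned}
&\text{I:} && D(z,g), &\qquad&\text{IV:} && jD(z,h-g)-\Delta\min\{z_2,j\},\\
&\text{II:} && (h_2-j)D(z,g)+\Delta(z_2-j)^+, &&\text{V:} && jD(z,h-g)-\Delta\min\{z_1,j\},\\
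&\text{III:} && (h_1-j)D(z,g)+\Delta(z_1-j)^+, &&\text{VI:} && lz_2-\min\{z_1,l\}.
\end{aligned}$$

Hence $L(g)=0$ in types I–V, and $L(h)=0$ in types II–V.

**Definition.** An inequality of the table is *admissible* if it satisfies the following conditions.

(A1) Every packing with more than $t$ heavy items satisfies it strictly.

(A2) In type I, no element of $\mathcal H_r$ greater than $g$ lies in $Q$.

(A3) In types IV and V, $L(e(y))>0$ for $1\le y<g_2$.

Condition (A1) says that $t$ is the "$\lambda$-maximum" of [7]. In every row we have $a_1=\dots=a_{s+1}>0$ and $b_t=\dots=b_{n_2}$. So (A1) has the explicit form

$$y\,b_t<\Big\lceil\frac{y\lambda-r}{\mu}\Big\rceil a_1\quad\text{whenever }1\le y\le n_2-t\text{ and }\Big\lceil\frac{y\lambda-r}{\mu}\Big\rceil\le s. \tag{2}$$

**Remark 3.2.** These are the side conditions of [7, Propositions 3.10 and 3.11 and (3.12)], apart from three misprints in Proposition 3.11 of the preprint version. In its part (3), the bound $h_i^1-j$ should be $h_i^2-j$. In its part (4), $\gamma$ and $\gamma'$ are interchanged relative to (3.6). Both parts print (2) with floors, although the proof there uses the condition to express (A1). The floors would exclude the facet of Example 1.1, which is of type IV with $t=5$, $s=1$, $r=0$, $g=(4,3)$, $h=(7,5)$ and $j=2$.

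**Proposition 3.3.** Every admissible inequality is valid for $P$.

**Proof.** By (A1) we need only consider packings with at most $t$ heavy items. Since $a_1,\dots,a_s>0$, we may assume that they have at least $s$ light items. So we must show that $L(z)\ge0$ for all feasible $z\in Q$. In type VI this is immediate, because $z=0$ or $z_2\ge1$.

In the other types, let $z$ be a minimal counterexample. By superadditivity, $z$ is an atom. By Lemma 2.1 it is therefore comparable with $g$ and, in types II–V, with $h$. It equals neither.

Suppose that $z<g$. In types I–III, $L(z)$ is then a positive multiple of $D(z,g)>0$. In types IV and V all $a_p$ are positive, so $L(z)\ge L(e(z_2))\ge0$ by (A3) and $L(g)=0$. Both conclusions contradict the choice of $z$.

Hence $z>g$. In type I this contradicts (A2). In types II–V it follows that $z>h$. Then $z'=g+z-h$ is smaller than $z$, is feasible by Lemma 2.2(b), and satisfies $L(z')\le L(z)<0$ by Lemma 3.1. This contradicts minimality. ∎

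## 4 Completeness of the Description

**Theorem 4.1** (Weismantel)**.** Let $1\le\mu<\lambda\le F$ be integers and let $N_1,N_2$ be nonempty. Then $P(\mu,\lambda,F)$ is the solution set of the trivial inequalities, the inequality $\sum_{i\in N_2}x_i\le\lfloor F/\lambda\rfloor$, and the admissible inequalities of types I–VI.

**Proof.** All these inequalities are valid. The polytope $P$ contains $0$ and the unit vectors, so it is full-dimensional. It therefore suffices to find every nontrivial facet $c^Tx\le\gamma$ in the list, up to a positive factor.

The roots of such a facet affinely span the hyperplane $c^Tx=\gamma$. In particular, every item belongs to some root, and no item belongs to all roots. Deleting an item from a root shows that $c\ge0$. Number the items so that the light coefficients $a_p$ and the heavy coefficients $b_q$ are nonincreasing.

Suppose that $a_1=0$, so that $b_1>0$. If some root had fewer than $\lfloor F/\lambda\rfloor$ heavy items, we could discard its light items and add any heavy item. That root would therefore contain all items with positive coefficient. Then every root would contain them, which is impossible. Hence the facet is $\sum_{i\in N_2}x_i\le\lfloor F/\lambda\rfloor$. From now on let $a_1>0$.

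*Step 1: the tight exchanges form a chain.* Let $t\ge1$ be the largest number of heavy items in a root, so that (A1) holds. Put $s=\lfloor(F-t\lambda)/\mu\rfloor$. The light items of any root can be replaced by any $s$ or fewer light items. If at most $s$ light items had a positive coefficient, every root would thus contain all of them, which is impossible. So $s<n_1$ and $a_{s+1}>0$, and every root has at least $s$ light items.

It follows that $t$ is a level, that (1) holds, and that $L\ge0$ on the feasible points of $Q$. Put

$$Z=\{z\in Q\mid z\text{ is feasible and }L(z)=0\}.$$

The vector $(1,1)\in Q$ is feasible, so $b_t\ge a_{s+1}>0$. Hence $L$ is strictly increasing in $z_2$ and nonincreasing in $z_1$. Consequently $Z$ is a chain that starts at $0$, and its members have distinct first coordinates.

*Step 2: a feasible reflection gives a dependence.* Put two items in the same *class* if they have the same weight and the same coefficient. Let $k\ge2$ be the number of classes. Summing the coordinates within each class maps the hyperplane $c^Tx=\gamma$ onto a hyperplane $H$ of $\mathbb R^k$.

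For $z\in Z$, let $\pi(z)\in H$ be the image of the root that consists of the first $s+z_1$ light and the first $t-z_2$ heavy items. The map $\pi$ is injective. Every root takes the largest available coefficients of each weight, so its image is one of the points $\pi(z)$. Therefore

$$\dim\operatorname{aff}\pi(Z)=k-1. \tag{3}$$

We claim:

> $(\ast)$ If $u<v<w$ lie in $Z$ and $u+w-v$ is feasible, then $\pi(w)$ lies on the line through $\pi(u)$ and $\pi(v)$.

Indeed, $L(u+w-v)\ge0$ forces equality in Lemma 3.1. Since $u_1<v_1<w_1$, the light items added between $u$ and $w$ belong to a single class. If their coefficient is zero, then $u_2=v_2=w_2$, and the three images differ in only one coordinate. If it is positive, then $u_2<v_2<w_2$, so the heavy items removed also belong to a single class. The three images then differ in only two coordinates, and the equation of $H$ puts them on a line.

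*Step 3: there are at most three classes.* By (3), $Z\neq\{0\}$. Let $g$ be the least nonzero member of $Z$. Let $h$ be the least member of $Z$ outside the line $\mathbb Rg$, if there is one.

If a member of $Z$ is the sum of two feasible vectors, then both lie in $Z$ by superadditivity. By minimality, $g$ and $h$ are therefore atoms. They are consecutive atoms. For if $g<v<h$ were an atom, then $g+h-v$ would be feasible by Lemma 2.2(b), and Lemma 3.1 would give $v\in Z$. By the choice of $h$ we would have $v\in\mathbb Rg$, contrary to Lemma 2.2(a).

Let $w$ be a member of $Z$ other than $0$, $g$ and $h$. If $w\in\mathbb Rg$, then $w-g$ is an integer point of the segment from $0$ to $w$. It is thus feasible, and $(\ast)$ applies to $0<g<w$. Otherwise $w>h$, and by Lemma 2.2(b), $(\ast)$ applies to $g<h<w$. So $\pi(Z)$ is affinely spanned by $\pi(0)$, $\pi(g)$ and, if $h$ exists, $\pi(h)$. By (3),

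$$k\le3,\qquad\text{and }k=2\text{ if }h\text{ does not exist.}$$

In other words, the two sequences $(a_p)$ and $(b_q)$ together have at most one strict decrease, and they have none if $h$ does not exist.

*Step 4: reading off the type.* By Lemma 2.1 there are three cases.

(a) *$g=(l,1)$ with $l<n_r(1)$.* Since $L(0,1)>0$, we have $l\ge1$. The minimality of $g$ gives $a_{s+l}=L(l-1,1)>0$. If $s+l=n_1$, no atom greater than $g$ lies in $Q$, so $h$ does not exist and $k=2$. Otherwise $0\le L(l+1,1)=-a_{s+l+1}$, so the single decrease is from $a_{s+l}$ to $0$. In both cases $L(g)=0$ gives $b_q=la_1$ for all $q$. The facet is of type VI.

(b) *$g\in\mathcal H_r$ and $h$ does not exist.* Both sequences are constant, and $L(g)=0$ shows that the facet is of type I. Its loss function $D(z,g)$ is negative on all atoms greater than $g$, so (A2) holds.

(c) *$g\in\mathcal H_r$ and $h$ exists.* Now $g<h$ are consecutive elements of $\mathcal H_r$ in $Q$. The function $L$ vanishes at the linearly independent vectors $g$ and $h$ but not at $(0,1)$. So it is not linear on the rectangle $0\le z\le h$. The single decrease is therefore either

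$$b_{t-j}>b_{t-j+1}\ \text{ with }1\le j<h_2,\qquad\text{or}\qquad a_{s+j}>a_{s+j+1}\ \text{ with }1\le j<h_1 .$$

For this $j$ the table contains an inequality with the same three classes. It is of type II or IV in the first case, and of type III or V in the second.

The three coefficients of that inequality and those of the facet both solve the homogeneous linear system $L(g)=L(h)=0$. This system has rank two, because setting the two unknowns that belong to the same weight equal leaves a system with determinant $\pm D(g,h)\ne0$. So the two inequalities agree up to a factor, which is positive since $a_1>0$ in both. Finally, (A3) follows from the minimality of $g$. ∎

Since every nontrivial facet other than the cardinality inequality is admissible, the theorem also holds if one takes all valid members of the six families.

## 5 Extensions

A standard averaging argument transfers the description to integer variables $0\le y_i\le u_i$, where the bounds $u_i$ are positive integers. This case is raised in [7, Section 5]. Replace item $i$ by $u_i$ copies, and let $\hat P$ be the resulting 0/1 polytope. Summing over the copies of each item maps $\hat P$ onto the convex hull $P_u$ of the integer solutions. The polytope $\hat P$ is convex and invariant under permutations of the copies of an item. Hence $y\in P_u$ if and only if the point that gives each copy of $i$ the value $y_i/u_i$ lies in $\hat P$. Substituting these values into Theorem 4.1 gives a complete, generally redundant, description of $P_u$.

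Our argument depends on the atoms and the tight exchanges forming chains in the plane. It gives no result for three or more weights.
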